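# A sharp local lemma for arbitrary rare Boolean constraints on random hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of Boolean constraints is supported on a hypergraph whose vertices are the variables and whose edges carry the constraints. We study which hypergraphs can support an unsatisfiable system when the constraints are arbitrary but rarely violated. Let $H$ be a random cover of any fixed hypergraph, or a random $k$-uniform hypergraph with linearly many edges. Our main result is that, with high probability, every system on $H$ is satisfiable, provided that each violation probability $p_c$ is at most $p_0(\varepsilon)$ and that $\sum p_c/\ln(1/p_c)\le 1-\varepsilon$ at every variable. The constraints may be chosen after seeing $H$, and $p_0$ does not depend on the edge sizes or degrees. The constant $1$ is best possible. As a consequence, a random $k$-uniform hypergraph first supports an unsatisfiable $k$-CNF at $(1+o_k(1))2^k\ln 2$ edges per vertex. We conclude by comparing the result with the Lovász local lemma.

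## 1. Introduction

A *Boolean constraint* on a tuple of variables is a list of forbidden truth assignments to that tuple. Its *violation probability* is the fraction of assignments that are forbidden. A clause of length $k$, for example, has violation probability $2^{-k}$. A system of constraints is *satisfiable* if some truth assignment violates none of them. Forgetting the lists and keeping the tuples leaves a hypergraph, which *supports* the system.

Karve and Hirani [1] characterized the simple graphs that support an unsatisfiable 2-CNF by four topological minors. In particular, every connected simple graph with three independent cycles supports one. They proposed extending this study to hypergraphs and began the extension in [2].

For $k$-CNFs there are two general bounds. A counting argument shows that every $k$-uniform hypergraph of average degree above $k2^k\ln2$ supports an unsatisfiable $k$-CNF (compare [3]). The Lovász local lemma [4] shows that no hypergraph of maximum degree at most $2^k/(ek)$ does. Gebauer, Szabó and Tardos [5] proved that $2^k/k$ is the right order when the hypergraph is unrestricted. For the related problem of 2-coloring linear hypergraphs, Kozik and Shabanov [6] reached degree of order $2^k$.

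On a random hypergraph the question is the *adversarial satisfiability problem*. Castellana and Zdeborová [7] studied it by the cavity method, and Bardoscia, Nagaj and Scardicchio [8] studied it numerically. The quantum local lemma of Ambainis, Kempe and Sattath [9] gives a lower bound of order $2^k/k^2$ edges per vertex. When the negations are also random, the threshold is $2^k\ln2-O(k)$ by Achlioptas and Peres [10], and Ding, Sly and Sun [11] determined it for large $k$. These results concern typical negations and do not exclude exceptional ones.

We allow arbitrary constraints, chosen after the hypergraph is known. Write $p_c$ for the violation probability of a constraint $c$, and define the *load* of a variable $v$ by
$$\ell(v)=\sum_{c\text{ depends on }v}\frac{p_c}{\ln(1/p_c)}.$$
Our main result is Theorem 9. It applies to random covers of a fixed hypergraph and to random $k$-uniform hypergraphs of any constant density. With high probability, every system with all $p_c\le p_0(\varepsilon)$ and all loads at most $1-\varepsilon$ is satisfiable. For small $p$ this allows degree $(1-\varepsilon)\ln(1/p)/p$ whatever the edge size $k$. The local lemma allows $1/(epk)$.

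Section 3 defines the random hypergraphs and shows that load $1$ cannot be exceeded. Section 4 replaces constraints by weights, and Section 5 describes the local structure of the hypergraphs. Section 6 proves two estimates whose failure probabilities are small enough for a union bound over all systems. Section 7 proves the inequality that uses the load. Section 8 contains the main theorem and its consequences for $k$-CNFs, and Section 9 discusses its limits.

Several ingredients have precedents. Weighted second moments come from [10], and the construction of the weights follows Austrin and Håstad [14]. Many replicas were used by Subag [15] and by Huang and Sellke [16] to strengthen concentration in spin glasses. Lemma 6 is related to the entropy inequalities of Backhausz and Szegedy [17]. Lemma 7 uses the small dimension of symmetric subspaces, as in [18]. The block-by-block Fourier argument is in the spirit of Kapralov and Krachun [19].

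## 2. Preliminaries

Truth values are $\pm1$. Expectations and norms of functions on a cube refer to the uniform measure. We write $f=\sum_S\hat f(S)x_S$, where $x_S=\prod_{i\in S}x_i$. Bonami's inequality [20, Chapter 9] gives $\|Q\|_4\le3\|Q\|_2$ for every polynomial $Q$ of degree at most two. Together with Hölder's inequality $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$, this gives
$$\|Q\|_4\le 27\|Q\|_1. \tag{1}$$

A distribution $\rho$ on $\{\pm1\}^2$ has density $1+ax+by+rxy$ with respect to the uniform distribution. Let $I$ be its relative entropy with respect to the uniform distribution, and let $\chi^2=a^2+b^2+r^2$. By Pinsker's inequality,
$$a^2,\ b^2,\ r^2\le 2I,\qquad \chi^2\le\min(3,6I). \tag{2}$$
If $\rho$ is supported on the diagonal $x=y$, then $I\ge\ln2$. These quantities inherit any subscript carried by $\rho$.

We also use the following fact [21, Section 11.1]. Suppose a distribution on at most $K$ symbols has probabilities that are multiples of $1/N$. Then $N$ independent samples have exactly the expected counts with probability at least $(N+1)^{-K}$.

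## 3. Hypergraph associated with a system of constraints

A hypergraph has $n$ vertices and $m$ edges. Each edge is a nonempty tuple of at most $k$ distinct vertices, and parallel edges are allowed. The degree of $v$ is $d_v$.

A *system* assigns to each edge $c$ a possibly empty set $A_c$ of forbidden patterns on the positions of $c$. The *scope* of $c$ is the set of positions on which the indicator of $A_c$ depends. The load of a vertex counts only the edges that have it in their scope. A system is specified without saying which vertices occupy the positions, so there are at most $2^{2^km}$ systems.

By a *random hypergraph* we mean either of the following.

a) *A random cover* [22] of a fixed hypergraph $B$. The vertices are $V(B)\times[N]$. For each edge $e$ of $B$ and each $u\in e$, choose an independent uniform permutation $\pi_{e,u}$ of $[N]$. For $j\in[N]$, the edge $(e,j)$ consists of the vertices $(u,\pi_{e,u}(j))$ with $u\in e$. The sets $\{u\}\times[N]$ and $\{e\}\times[N]$ are the *fibers*.

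b) *The uniform model* with fixed edge size $k$ and density $\alpha$. It has $\lfloor\alpha n\rfloor$ independent uniform $k$-tuples of distinct vertices. Here $N=n$, the vertices form one fiber, and the edges form another.

In case a), put $\alpha=m/n$. "With high probability" (w.h.p.) refers to $n\to\infty$, with $B$, or $k$ and $\alpha$, fixed.

When bounding probabilities in case b), we fill all positions independently. The event that no edge repeats a vertex has probability bounded away from zero, so conditioning on it costs only a constant factor.

We first show that load slightly above $1$ permits unsatisfiability on every regular uniform hypergraph with long enough edges.

**Theorem 1.** *For every $\varepsilon>0$ there is $j_0$ such that the following holds whenever $k\ge j\ge j_0$. Every $k$-uniform hypergraph of average degree at least $(1+\varepsilon)j2^j\ln2$ supports an unsatisfiable system whose nonempty constraints are clauses of length $j$.*

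*Proof.* Put each vertex in a set $U$ independently with probability $\min(1,(1+\varepsilon/2)j/k)$. Let $m'$ count the edges with at least $j$ vertices in $U$. By Chebyshev's inequality, $\mathbb Em'\ge(1-O_\varepsilon(1/j))m$. Since $2^{-j}m\ge(1+\varepsilon)(j/k)n\ln2$, for large $j$ some choice of $U$ has $2^{-j}m'>|U|\ln2$.

On each of these $m'$ edges, place a clause on $j$ vertices of $U$ with random negations. The expected number of satisfying assignments of $U$ is $2^{|U|}(1-2^{-j})^{m'}<1$. ∎

If the hypergraph is regular of degree $\lceil(1+\varepsilon)j2^j\ln2\rceil$, this system has all loads at most $1+2\varepsilon$. The same holds in each of its covers.

## 4. Pairwise independent weights suffice

Fix $\varepsilon\in(0,1)$. We take $p_0=p_0(\varepsilon)$ small enough for the estimates in this section, and impose no other condition on it. A system is *admissible* if all $p_c\le p_0$ and all loads are at most $1-\varepsilon$.

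**Lemma 2.** *Let $A$ be a subset of a cube, of measure $p\le p_0$. There is a function $w=1+f$, depending only on the scope of $A$, such that*

a) *$w=0$ on $A$, and $|f|\le p^{2/3}$ off $A$;*

b) *$\hat f(S)=0$ whenever $|S|\le2$.*

*Proof.* Work on the cube of the scope. For $Q$ of degree at most two, Hölder's inequality and (1) give $\mathbb E[1_A|Q|]\le27p^{3/4}\|Q\|_1$. Hence, for small $p$,
$$|\mathbb E[1_AQ]|\le54p^{3/4}\,\mathbb E[1_{A^c}|Q|].$$
By the Hahn–Banach theorem there is a function $h$ that vanishes on $A$, has $|h|\le54p^{3/4}\le p^{2/3}$, and satisfies $\mathbb E[hQ]=\mathbb E[1_AQ]$ for every such $Q$. Take $f=h-1_A$. ∎

Fix one such weight for each constraint. Note that $0\le w\le2$, $|f|\le1$ and $\|f\|_2^2\le p+p^{4/3}$. For sets $\Phi,\Psi$ of edges, put
$$W_\Phi=\prod_{c\in\Phi}w_c,\qquad f_\Psi=\prod_{c\in\Psi}f_c .$$
An assignment with $W_\Phi(x)>0$ satisfies every constraint in $\Phi$.

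Suppose each position $i$ of an edge has a distribution $\rho_i$ on $\{\pm1\}^2$. Draw the pairs $(x_i,y_i)$ independently from these distributions and define
$$\psi=\mathbb E[w(x)w(y)].$$
Let $s$ be the sum of the $\chi_i^2$ with one largest term omitted.

**Lemma 3.** *Let $0<p\le p_0$ and $L=\ln(1/p)$. Then*

a) $\displaystyle\psi-1\le s\cdot\min\Big(\tfrac1{36},\,3^k\max_i\chi_i\Big)$;

b) $\displaystyle\psi-1\le\Big(1+\frac\varepsilon2\Big)\frac pL\sum_{i\in\text{scope}}I_i+2\sum_i(|a_i|+|b_i|)$;

c) $\displaystyle\psi-1\le(1+\varepsilon)p+2\sum_i(|a_i|+|b_i|)$.

*Proof.* Let $F(x,y)=w(x)w(y)-1$. Then $\|F\|_2^2=(1+\|f\|_2^2)^2-1\le6p$. By Lemma 2 b), $F$ is orthogonal to every function of at most two pairs $(x_i,y_i)$. Expanding the product of the densities of the $\rho_i$ and applying Cauchy–Schwarz gives
$$\psi-1\le\sqrt{6p}\,\Big(\sum_{|S|\ge3}\prod_{i\in S}\chi_i^2\Big)^{1/2}.$$
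Since $\chi_i^2\le3$, this is at most $3^k$ times the product of the three largest $\chi_i$. It is therefore at most $3^ks\max_i\chi_i$.

If $s\le1$, the inner sum is at most $4\sum_{t\ge2}s^t/t!\le4s^2$, so $\psi-1\le2\sqrt{6p}\,s$. If $s>1$, then $\psi-1\le(1+p^{2/3})^2-1\le3p^{2/3}s$. This proves a).

For b) and c), average each $\rho_i$ with its image under $(x,y)\mapsto(-x,-y)$. This sets $a_i=b_i=0$, preserves $r_i$, and by convexity does not increase $I_i$. It moves $\rho_i$ by at most $(|a_i|+|b_i|)/2$ in total variation, so it changes $\psi$ by at most $2\sum_i(|a_i|+|b_i|)$. We may therefore assume $a_i=b_i=0$. Then
$$\psi-1=\mathbb E[f(x)f(y)]=\sum_{|S|\ge3}\hat f(S)^2\prod_{i\in S}r_i\le\|f\|_2^2,$$
which proves c).

Let $I$ be the sum of the $I_i$ over the scope. If $I\le L^{-3}$, the same expansion and (2) give $\psi-1\le2p(2I)^{3/2}\le pI/L$.

Suppose $I>L^{-3}$. For every $x$, the conditional law of $y$ on the scope has relative entropy exactly $I$ with respect to the uniform law. With $u=\Pr(y\in A\mid x)$, the data processing inequality gives
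$$I\ge u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}\ge u\Big(\ln\frac up-1\Big).$$
If $u\ge L^{-4}$, this yields $u\le I/(L-4\ln L-1)$. If $u<L^{-4}$, the same bound holds because $I>L^{-3}$. Since $f=h-1_A$ with $|h|\le p^{2/3}$,
$$\mathbb E[f(x)f(y)]\le\frac{pI}{L-4\ln L-1}+3p^{4/3}\le\frac{pI}L\Big(\frac L{L-4\ln L-1}+3p^{1/3}L^4\Big).$$
The last factor tends to $1$ as $p\to0$, which proves b). ∎

An empty constraint has $w=\psi=1$ and contributes nothing below.

## 5. Structure of random hypergraphs

The *incidence graph* has the vertices and edges as its *nodes*, and has one *incidence* for each position of each edge. A hypergraph is *$\delta_0$-sparse* if every set of $s\le\delta_0n$ nodes spans at most $1.1s$ incidences.

**Lemma 4.** *Let $C=e2^k(1+\alpha)(n/N)^{1.1}$ and $\delta_0=(2C)^{-10}$. A random hypergraph is $\delta_0$-sparse w.h.p. Every $\delta_0$-sparse hypergraph has the following properties.*

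a) *For an admissible system, $\mathbb Ef_\Psi=0$ whenever $0<|\Psi|\le\delta_0n/(k+1)$.*

b) *Every set $Y$ of at most $\delta_0n/4$ vertices satisfies $\sum_c(|c\cap Y|-1)_+\le2|Y|$.*

*Proof.* Any $t$ given positions all lie in a given set of at most $s$ vertices with probability at most $(s/N)^t$. The probability that some $s$ nodes violate sparsity is therefore at most
$$\binom{n+m}s2^{ks}(s/N)^{1.1s}\le\big(C(s/n)^{0.1}\big)^s .$$
This is at most $2^{-s}$ for $s\le\delta_0n$, and it tends to zero for each fixed $s$. The sum over $s$ thus tends to zero.

A nonzero term in the expansion of $\mathbb Ef_\Psi$ selects at least three positions from each edge of $\Psi$ and covers each vertex an even number of times. If it selects $t$ positions, these incidences involve at most $t/3+t/2<t/1.1$ nodes. They also involve at most $(k+1)|\Psi|\le\delta_0n$ nodes, contradicting sparsity. This proves a).

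If b) fails, take a minimal set of edges whose contribution exceeds $2|Y|$. It has $j\le2|Y|+1\le3|Y|$ edges, each meeting $Y$. By sparsity its contribution is at most $1.1(j+|Y|)-j\le1.4|Y|$, a contradiction. ∎

For a set $J$ of edges, let $U(J)$ be the set of vertices it covers. We call $J$ a *block* if all of the following hold:

- its edges are pairwise disjoint and lie in one fiber;
- every edge outside $J$ has at most one vertex in $U(J)$;
- every vertex outside $U(J)$ lies in at most one edge that meets $U(J)$.

**Lemma 5.** *For all $\omega,\beta,h>0$ there is a constant $T$ such that the following holds for large $n$ with probability at least $1-\omega$. The edges can be partitioned into a set $\Phi_0$ of size at most $hn$ and possibly empty blocks $J_1,\dots,J_T$, each covering at most $\beta n$ vertices.*

*Proof.* By the estimate in Lemma 4, the expected number of sets of $s\le7$ nodes that span at least $s$ incidences is $O(1)$. So is the expected number of edges on, or adjacent to, a cycle of length at most six in the incidence graph. Put these edges in $\Phi_0$.

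The expected number of edges within distance six of a given edge is bounded. Also put in $\Phi_0$ each edge for which this number exceeds a large constant. Markov's inequality gives $|\Phi_0|\le hn$ with probability at least $1-\omega$.

Greedily color the remaining edges with boundedly many colors, so that edges of the same color are at distance greater than six. Split the color classes according to fibers, and then into boundedly many parts covering at most $\beta n$ vertices each. If a part were not a block, then two of its edges would be within distance six, or one would be on or adjacent to a cycle of length at most six. ∎

## 6. Two estimates that hold for all systems at once

Let $\mathcal P$ be a partition of the vertices and let $x,y$ be assignments. Let $\rho_v$ be the empirical distribution of the pairs $(x_u,y_u)$ over the cell containing $v$. These distributions determine the numbers $I_v$ and $\psi_c$. For independent uniform $x,y$, define
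$$Q(\mathcal P,\Phi)=\mathbb E_{x,y}\Big[W_\Phi(x)W_\Phi(y)\exp\Big(\sum_vI_v-\sum_{c\in\Phi}(\psi_c-1)\Big)\Big].$$

**Lemma 6.** *For every $T$ and $\xi>0$ there is a constant $K$ such that the following holds w.h.p. Take any system with all $p_c\le p_0$, any edge sets $\Phi_0,\dots,\Phi_T$ and any vertex sets $U_1,\dots,U_T$. Then there is a partition $\mathcal P$ with at most $K$ cells such that each $U_t$ is a union of cells and $Q(\mathcal P,\Phi_t)\le e^{\xi n}$ for all $t$.*

*Proof.* Fix the system and the sets. Let $\mathcal P_0$ be generated by the vertex fibers and the $U_t$. Let $R$ be a large constant, and let $K$ be $2^T4^R$ times the number of vertex fibers.

Write $\sigma=(x,y)$. Since $\prod_v\rho_v(\sigma_v)=4^{-n}\exp(\sum_vI_v)$, we have $Q(\mathcal P,\Phi_t)=\sum_\sigma q_t(\mathcal P,\sigma)$, where
$$q_t(\mathcal P,\sigma)=\prod_v\rho_v(\sigma_v)\prod_{c\in\Phi_t}w_c(x)w_c(y)e^{1-\psi_c}.$$
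Given $\sigma^1,\dots,\sigma^R$, obtain $\mathcal P_r$ by splitting the cells of $\mathcal P_{r-1}$ according to the values of $\sigma^r$. Put
$$X=\sum_{t_1,\dots,t_R}\ \sum_{\sigma^1,\dots,\sigma^R}\ \prod_{r=1}^Rq_{t_r}(\mathcal P_{r-1},\sigma^r).$$
If no suitable partition exists, then $\sum_{t,\sigma}q_t(\mathcal P,\sigma)>e^{\xi n}$ for every partition occurring here. Summing from the last round to the first gives $X>e^{R\xi n}$.

We now bound the expectation of $X$ over the hypergraph. Fix the $t_r$ and $\sigma^r$. First suppose that every position is filled independently and uniformly from its vertex fiber, so that different edges are independent.

Consider one edge $c$, and condition on the $\mathcal P_{r-1}$-cells of its vertices. This determines its factors from the rounds before $r$. The values of $\sigma^r$ at its positions are then independent, with the empirical distributions of those cells. Hence its factor in round $r$ is either absent or has conditional mean $\psi_ce^{1-\psi_c}\le1$. The product of all edge factors therefore has mean at most $1$.

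These factors depend only on the $\mathcal P_R$-cells of the positions. In a random cover, the sequence of cells produced by one permutation is distributed as an independent sample conditioned on its expected counts. By the last fact in Section 2, passing to a cover costs a factor $n^{O(1)}$.

Finally, $\sum_\sigma\prod_v\rho_v(\sigma_v)\le(n+1)^{4K}$, because each choice of empirical distributions contributes at most $1$. Thus $\mathbb EX\le n^{O(1)}$, and the failure probability is at most $n^{O(1)}e^{-R\xi n}$.

The number of choices of the system and the sets is at most $e^{C'n}$, with $C'$ independent of $R$. Take $R>C'/\xi$. ∎

For $\gamma>0$, define the set of *balanced* assignments
$$G=G(\mathcal P)=\Big\{x:\sum_{P\in\mathcal P}\Big|\sum_{v\in P}x_v\Big|\le\gamma n\Big\}.$$
If $\mathcal P$ has at most $K$ cells, a union bound over the signs of the cell sums and Hoeffding's inequality give
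$$\Pr(x\notin G)\le2^Ke^{-\gamma^2n/2}. \tag{3}$$
For a vertex set $U$, put
$$\Gamma(\Phi,U)=\big\|\mathbb E[1_GW_\Phi\mid x_U]\big\|_2^2=2^{|U|}\,\mathbb E_{x,y}\big[1_G(x)1_G(y)W_\Phi(x)W_\Phi(y)1_{x_U=y_U}\big].$$

**Lemma 7.** *Fix $K$ and $\gamma,\xi>0$. W.h.p. the following holds for every system with all $p_c\le p_0$ and every partition with at most $K$ cells. If $J$ consists of pairwise disjoint edges in one fiber, the edge sets $\Phi,\Psi$ are disjoint from $J$, and $j\ge1$ is an integer, then*
$$\Big|\sum_{\Psi'\subseteq J,\ |\Psi'|\ge j}\mathbb E[1_GW_\Phi f_\Psi f_{\Psi'}]\Big|\le e^{\xi n}\,2^{-j}\,\Gamma(\Phi,U(J))^{1/2}.$$

*Proof.* We first introduce a norm. For a function $F$ whose variables are divided into groups $U_1,\dots,U_l$, put
$$\|F\|_*=\sup\sum_{S_1\subseteq U_1,\dots,S_l\subseteq U_l}|\hat F(S_1\cup\dots\cup S_l)|\prod_{i=1}^lz_i(S_i),$$
where each $z_i$ ranges over nonnegative Euclidean unit vectors. This norm is monotone in $|\hat F|$. By Parseval's identity, it bounds $|\langle F,\phi_1\otimes\dots\otimes\phi_l\rangle|$ whenever each $\phi_i$ is a function of group $i$ with $\|\phi_i\|_2=1$.

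The norm also satisfies $\|F\otimes F'\|_*\le\|F\|_*\|F'\|_*$ when corresponding groups are merged. To see this, fix $S_1,\dots,S_l$ and sum first over $S'_1,\dots,S'_l$. That sum is at most $\|F'\|_*\prod_i\|z_i(S_i,\cdot)\|_2$, and the vectors $S_i\mapsto\|z_i(S_i,\cdot)\|_2$ are again unit vectors.

We claim that $\|1+2f_c\|_*\le1$ when each position forms its own group. By scaling and continuity it suffices to prove, for $t_i\ge0$, that
$$1+2\sum_S|\hat f_c(S)|\,t_S\le\prod_i(1+t_i^2)^{1/2}.$$
Let $a=\sum_it_i^2$ and $b=\sum_{|S|\ge2}t_S^2$. Then $\sqrt b\le a+b$: if $a\le1$ then $b\le a^2$, and otherwise $\sqrt b\le1+b\le a+b$. Since $\|f_c\|_2\le1/5$, the square of the left side is at most
$$(1+0.4\sqrt b)^2\le1+a+b=\prod_i(1+t_i^2).$$
This proves the claim.

Now fix the system, the partition, and $J,\Phi,\Psi,j$. Condition on the edges outside $J$ and on the set $U_i$ of vertices in position $i$ of the edges of $J$, for each $i$. We need only consider the case in which all these vertices are distinct. The remaining randomness consists of independent uniform bijections $J\to U_i$.

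Put $U=U(J)$ and
$$g=\mathbb E[1_GW_\Phi f_\Psi\mid x_U],\qquad\Theta=\sum_{\Psi'\subseteq J,\ |\Psi'|\ge j}f_{\Psi'}.$$
The quantity to be bounded is $|\langle g,\Theta\rangle|$. The conditioning determines $g$ and $\Gamma=\Gamma(\Phi,U)$, and $\|g\|_2^2\le\Gamma$ because $|f_\Psi|\le1$. Comparing Fourier coefficients gives
$$\|\Theta\|_*\le2^{-j}\Big\|\prod_{c\in J}(1+2f_c)\Big\|_*\le2^{-j}.$$

Let $R$ be a large constant. Averaging over the bijections,
$$\mathbb E\langle g,\Theta\rangle^{2R}=\langle g^{\otimes2R},\mathbb E\,\Theta^{\otimes2R}\rangle .$$
Regard these tensor powers as functions of one symbol in $\{\pm1\}^{2R}$ at each vertex of $U$. The average $\mathbb E\,\Theta^{\otimes2R}$ is the orthogonal projection of any one $\Theta^{\otimes2R}$ onto the functions that are symmetric within each $U_i$.

The symmetric functions on one group form a space of dimension at most $(n+1)^{4^R}$. So the range of the projection has an orthonormal basis of at most $(n+1)^{k4^R}$ product functions. Each coefficient in this basis has absolute value at most $\|\Theta\|_*^{2R}$. Therefore
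$$\mathbb E\langle g,\Theta\rangle^{2R}\le(n+1)^{k4^R/2}\big(2^{-j}\Gamma^{1/2}\big)^{2R}.$$

By Markov's inequality the asserted bound fails with probability at most $n^{O(1)}e^{-2R\xi n}$. We may assume $j\le m$, so there are $e^{O(n)}$ choices of the data, with a constant independent of $R$. Taking $R$ large completes the proof. ∎

## 7. An entropy inequality for admissible systems

Suppose $\sum_vd_v^2\le\Delta^2n$, where $\Delta\ge1$. Then $m\le\sum_vd_v\le\Delta n$. If $\sum_v|a_v|$ and $\sum_v|b_v|$ are both at most $\gamma n$, Cauchy–Schwarz also gives
$$2\sum_c\sum_{v\in c}(|a_v|+|b_v|)\le4\Delta\sqrt\gamma\,n. \tag{4}$$

**Lemma 8.** *There are $\beta,\gamma_0>0$, depending only on $\varepsilon,k,\delta_0,\Delta$, with the following property. Consider an admissible system on a $\delta_0$-sparse hypergraph with $\sum_vd_v^2\le\Delta^2n$. Let $J$ be a block whose vertex set $U$ has size at most $\beta n$, and let $\Phi$ be disjoint from $J$. Let the distributions $\rho_v$ be supported on the diagonal for $v\in U$, and satisfy $\sum_v|a_v|,\ \sum_v|b_v|\le\gamma_0n$. Then*
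$$\sum_vI_v-\sum_{c\in\Phi}(\psi_c-1)\ge|U|\ln2 .$$

*Proof.* Put $D=4\Delta/\delta_0$. Every vertex set $Y$ satisfies
$$\sum_c(|c\cap Y|-1)_+\le D|Y|. \tag{5}$$
For $|Y|\le\delta_0n/4$ this follows from Lemma 4 b), and for larger $Y$ it follows from $\sum_vd_v\le\Delta n$.

Choose positive $\tau$, $\delta$, $\beta$ and $\gamma_0$, in this order, so that
$$3^kD\sqrt\tau\le\tfrac1{12},\qquad k\Delta\sqrt{\delta/\tau}\le\delta_0/4,\qquad\beta=4\Delta\sqrt{\gamma_0}=\varepsilon\delta/24 .$$
Let $M=\sum_{v\notin U}\chi_v^2$.

*Case 1: $M>\delta n$.* By Lemma 3 b), the bound on the loads, and (4),
$$\sum_{c\in\Phi}(\psi_c-1)\le(1-\varepsilon/2)\sum_vI_v+\beta n .$$
By (2), $\sum_vI_v\ge\delta n/6$. The left side of the desired inequality is thus at least $\varepsilon\delta n/12-\beta n=\beta n\ge|U|$.

*Case 2: $M\le\delta n$.* We have $I_v\ge\ln2$ on $U$ and $\sum_{v\notin U}I_v\ge M/6$. It therefore suffices to show that $\sum_{c\in\Phi}(\psi_c-1)\le M/6$.

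Let $Y_t=\{v\notin U:\chi_v^2>t\}$, so that $\int_0^\infty|Y_t|\,dt=M$. For an edge that misses $U$, the number $s$ of Lemma 3 is
$$s_c=\int_0^\infty(|c\cap Y_t|-1)_+\,dt .$$
We apply Lemma 3 a) to three classes of edges in $\Phi$.

a) *Edges that meet $U$.* Each has one vertex in $U$, and they are pairwise disjoint outside $U$. Their numbers $s_c$ sum to at most $M$, so they contribute at most $M/36$.

b) *Edges that miss $U$ and meet $Y_\tau$.* Since $|Y_\tau|\le\delta n/\tau$, their union $Y$ has size at most $k\sum_{v\in Y_\tau}d_v\le k\Delta\sqrt{\delta/\tau}\,n\le\delta_0n/4$. Lemma 4 b), applied to each $Y\cap Y_t$, shows that their numbers $s_c$ sum to at most $2M$. They contribute at most $M/18$.

c) *All other edges.* These have $\max_{v\in c}\chi_v\le\sqrt\tau$, and by (5) their numbers $s_c$ sum to at most $DM$. They contribute at most $M/12$.

The three contributions add up to at most $M/6$. ∎

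## 8. Every admissible system on a random hypergraph is satisfiable

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is $p_0>0$ with the following property. Let $H$ be a random cover of any fixed hypergraph, or the uniform model with any fixed $k$ and $\alpha$. Then w.h.p. every system of Boolean constraints on $H$ with*
$$p_c\le p_0\ \text{ for all }c,\qquad\sum_{c\text{ depends on }v}\frac{p_c}{\ln(1/p_c)}\le1-\varepsilon\ \text{ for all }v$$
*is satisfiable. Moreover, for each fixed $\zeta>0$, w.h.p. every such system has at least*
$$2^n\exp\Big(-(1+\varepsilon)\sum_cp_c-\zeta n\Big)$$
*satisfying assignments.*

*Proof.* Fix $\omega>0$. We show that the conclusion holds with probability at least $1-2\omega-o(1)$. The constants are chosen in the following order.

1. Take $\delta_0$ from Lemma 4. Since $\mathbb E\sum_vd_v^2=O(n)$, we can choose $\Delta\ge1$ so that $\sum_vd_v^2\le\Delta^2n$ with probability at least $1-\omega$.
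2. Take $\beta,\gamma_0$ from Lemma 8, and choose $0<\gamma\le\gamma_0$ with $4\Delta\sqrt\gamma\le\zeta/3$.
3. Put $h_0=\min(\gamma^2/4,\ \delta_0/(2k+2))$. Take $T$ from Lemma 5 with $h=h_0$.
4. For $t=1,\dots,T$, choose $0<\theta_t\le h_{t-1}/2$ so small that, for large $n$, there are at most $e^{h_{t-1}n/2}$ sets of fewer than $\theta_tn$ edges. Put $h_t=\theta_t/2$.
5. Put $\xi=\min(\zeta/3,\theta_T/10)$, and take $K$ from Lemma 6.

Assume that $n$ is large and that $H$ satisfies the degree bound and the conclusions of Lemmas 4–7. Let $\Phi_0,J_1,\dots,J_T$ be as in Lemma 5. Put $\Phi_t=\Phi_{t-1}\cup J_t$ and $U_t=U(J_t)$.

Take any admissible system. Let $\mathcal P$ be the partition given by Lemma 6, and let $G=G(\mathcal P)$.

If $x,y\in G$ agree on $U_t$, their empirical distributions satisfy the hypotheses of Lemma 8, because $U_t$ is a union of cells. For such pairs the exponential in $Q(\mathcal P,\Phi_{t-1})$ is at least $2^{|U_t|}$. Hence
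$$\Gamma(\Phi_{t-1},U_t)\le Q(\mathcal P,\Phi_{t-1})\le e^{\xi n}. \tag{6}$$

For $\Psi$ disjoint from $\Phi_t$, put $Z_t(\Psi)=\mathbb E[1_GW_{\Phi_t}f_\Psi]$. We prove by induction on $t$ that
$$|Z_t(\Psi)-1_{\Psi=\emptyset}|\le e^{-h_tn}\qquad\text{whenever }|\Psi|\le h_tn. \tag{7}$$

For $t=0$, expand $W_{\Phi_0}=\sum_{\Psi'\subseteq\Phi_0}f_{\Psi'}$. Since $|\Psi|+|\Phi_0|\le\delta_0n/(k+1)$, Lemma 4 a) gives $\mathbb E[W_{\Phi_0}f_\Psi]=1_{\Psi=\emptyset}$. By (3), inserting $1_G$ changes this by at most $2^{h_0n}2^Ke^{-\gamma^2n/2}\le e^{-h_0n}$.

For $t\ge1$, expanding the weights of $J_t$ gives
$$Z_t(\Psi)=\sum_{\Psi'\subseteq J_t}Z_{t-1}(\Psi\cup\Psi').$$
If $|\Psi'|<\theta_tn$, then $|\Psi\cup\Psi'|\le h_{t-1}n$ and the induction hypothesis applies. These terms sum to $1_{\Psi=\emptyset}$, up to an error of at most $e^{-h_{t-1}n/2}\le e^{-\theta_tn}$. By Lemma 7 and (6), the remaining terms have a sum of absolute value at most
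$$e^{3\xi n/2}\,2^{-\theta_tn}\le e^{-0.54\,\theta_tn}.$$
For large $n$ the two errors add up to at most $e^{-h_tn}$. This proves (7).

The set $\Phi_T$ contains every edge. Writing $W=W_{\Phi_T}$, we obtain $\mathbb E[1_GW]\ge1/2$. Some assignment therefore has $W(x)>0$, and it satisfies the system.

To count solutions, keep only the terms with $x=y\in G$ in $Q(\mathcal P,\Phi_T)\le e^{\xi n}$. These have $\sum_vI_v\ge n\ln2$. Lemma 3 c) and (4) then give
$$\mathbb E[1_GW^2]\le\exp\Big((1+\varepsilon)\sum_cp_c+2\zeta n/3\Big).$$
By Cauchy–Schwarz, $\Pr(W>0)\ge(\mathbb E[1_GW])^2/\mathbb E[1_GW^2]$. This gives the stated count for large $n$. ∎

**Corollary 10.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $k$, the following hold.*

a) *If a $k$-uniform hypergraph $B$ has maximum degree at most $(1-\varepsilon)k2^k\ln2$, then w.h.p. a random cover of $B$ supports only satisfiable $k$-CNFs. If its average degree exceeds $k2^k\ln2$, then every finite cover supports an unsatisfiable one.*

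b) *In the uniform model of any fixed density, w.h.p. every unsatisfiable $k$-CNF supported on a subset of the edges has a variable with more than $(1-\varepsilon)k2^k\ln2$ occurrences.*

*Proof.* Each occurrence in a $k$-clause contributes $2^{-k}/(k\ln2)$ to the load, so the satisfiability statements follow from Theorem 9. Covers preserve the average degree. If it exceeds $k2^k\ln2$, random negations leave $2^n(1-2^{-k})^m<1$ solutions in expectation. ∎

The uniform model has some vertices of very large degree. For CNFs these can be handled by shortening clauses.

**Corollary 11.** *For every $\varepsilon\in(0,1)$ and all sufficiently large $k$, the uniform model with $\alpha\le(1-\varepsilon)2^k\ln2$ w.h.p. supports only satisfiable $k$-CNFs. For $\alpha>2^k\ln2$ and large $n$, it always supports an unsatisfiable one.*

*Proof.* The second statement is the counting bound just used.

For the first, let $Y$ be the set of vertices of degree greater than $(1-\varepsilon/2)k2^k\ln2$. The Chernoff bound and the bounded differences inequality give, w.h.p.,
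$$|Y|\le\big(\exp(-\Omega_\varepsilon(k2^k))+o(1)\big)n .$$
Lemma 4 gives sparsity with $\delta_0\ge2^{-20k-30}$. For large $k$ we may therefore assume $12(k+1)|Y|+3\le\delta_0n$.

Among node sets $X\supseteq Y$ of size at most $\delta_0n$, choose one that maximizes the number of spanned incidences minus $1.2|X|$. The maximum is at least $-1.2|Y|$, and by sparsity it is at most $-0.1|X|$. Hence $|X|\le12|Y|$, and we are free to compare $X$ with sets having up to three more nodes. Maximality then implies:

- an edge outside $X$ has at most one vertex in $X$;
- a vertex outside $X$ lies in at most one edge outside $X$ that has a vertex in $X$.

Otherwise we could add one node and two incidences, or three nodes and four incidences.

By sparsity, any $j$ edges in $X$ cover at least $(k/1.1-1)j\ge kj/2$ vertices. Hall's theorem thus assigns pairwise disjoint sets of $\lfloor k/2\rfloor$ of their own vertices to the edges in $X$.

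Take any $k$-CNF on the hypergraph. Shorten each clause in $X$ to its assigned set. From every other clause, delete its variable in $X$ if it has one. Each variable now occurs in at most two shortened clauses and in at most $(1-\varepsilon/2)k2^k\ln2$ full clauses. Its load is at most $1-\varepsilon/2+2^{1-\lfloor k/2\rfloor}\le1-\varepsilon/3$.

All violation probabilities are at most $2^{-\lfloor k/2\rfloor}$. For large $k$, Theorem 9 gives an assignment satisfying the shortened formula, and it also satisfies the original one. ∎

**Remark 12.** Castellana and Zdeborová [7] asked whether random quantum satisfiability is much more restrictive than adversarial satisfiability. Bravyi, Moore and Russell [12] bounded the quantum threshold by about $0.573\cdot2^k$, and Ravelomanana [13] improved this to $O(2^k/k)$. With the latter bound, Corollary 11 shows that the two thresholds differ by a factor of order at least $k$.

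## 9. Conclusion – relation between the result and the Lovász local lemma

### 9.1. What a random cover changes

Consider a $k$-uniform hypergraph of maximum degree $d$ carrying Boolean constraints with small violation probability $p$. The local lemma guarantees a solution when $d\le1/(epk)$, on every such hypergraph. On almost every large cover, Theorem 9 guarantees one up to
$$d=(1-o(1))\frac{\ln(1/p)}p\qquad(p\to0).$$
Theorem 1 shows that this is sharp for regular hypergraphs when $p=2^{-j}$, for every $k\ge j$. Some condition on the hypergraph is necessary, since the unsatisfiable formulas of [5] have loads of order $1/k^2$.

### 9.2. Limits of the result

The assumption that violations are rare is also necessary. Every cover of $K_4$ is a simple cubic graph, so by [1] it supports an unsatisfiable 2-CNF. The loads of this formula are less than $0.55$. Our $p_0$ is very small, and the results here say nothing about 3-CNFs.

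The proof gives no efficient algorithm for finding a solution. The number of sheets it needs depends on the base hypergraph. Lemmas 6 and 7 also use more about the hypergraph than local sparsity, and we do not know whether large girth alone implies the conclusion of Theorem 9.
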